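# HOW FEW MOMENTS THE GAUSSIAN LAW FOR STATISTICAL FUNCTIONS ALLOWS

Claude

*Autonomous unpublished manuscript*

*(case of analytic functions of the moments, in several dimensions)*

Garti's thesis[1] extends to observations in $\mathbb R^k$ the theorem of von Mises[2] that a smooth function of the empirical distribution is asymptotically Gaussian. Its last section treats functions of the moments of order at most $m$. It asks for tails decreasing like $|X|^{-p}$ with $p>\max(2m+k,\,2m+2k-2)$, an exponent which grows with the dimension.

For independent observations with a common distribution, less is known to suffice. Moments of order $2m$ give the Gaussian limit.[3] Moments of order $2(1+\beta)m$ give it with an error $O(n^{-\beta})$, for $0<\beta\le\frac12$.[4] One may ask less of the quantities which do not enter the linear term,[5] and for $U$-statistics the kernel of order $j$ needs only a moment of order $2j/(2j-1)$.[6] Converse results are known for sums[7] and for Student's statistic.[8] I know of no published one for a general function of the moments.

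The purpose of this paper is to find how far the exponent can descend. Let the observations be independent with a common distribution. Let $f$ be a real analytic function, with nonvanishing gradient, of the moments of order at most $m$. We prove the following.

**1°** For almost every value of the moments, a Gaussian limit at the rate $\sqrt n$ forces all absolute moments of order less than a number $\lambda$, and none of higher order. This number is given by an explicit formula in the derivatives of $f$. If $\lambda>m$, the corresponding exponent for an error $o(n^{-\beta})$, $0\le\beta<\frac12$, is exactly $(1+\beta)\lambda$.

**2°** For almost every value of the moments there is an alternative. Either the level surface of $f$ contains a segment through that point, in a direction produced by sending a small mass to infinity, or a Gaussian limit at the rate $\sqrt n$ requires

$$P(|X|>t)=o\big(t^{-2km/(2k-1)}\big).\tag{1}$$

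**3°** For every $k$ and $m$ the exponent in (1) is best possible. It is attained by a linear combination of logarithms of marginal moments.

Thus the lowest exponent decreases with the dimension: it is $2m$ on the line, $4m/3$ in the plane, and $6m/5$ in space. It does not depend on how many moments enter $f$. The reason is geometric. It is a variant of the theorem of Monge, Salmon and Cayley on ruled surfaces, which Landsberg[9] extended to all dimensions.

These results describe the conditions that are *necessary*. They do not say that every distribution with more than $\lambda$ moments gives a Gaussian limit. The extremal distributions have their distant mass in special positions.

**Definitions**

For $X=(x_1,\dots,x_k)$, let $z(X)\in\mathbb R^d$ be the vector of the monomials in $X$ of total degree $1,\dots,m$. A distribution $V$ *has moments* $\mu$ if $\int|X|^m\,dV<\infty$ and $\int z\,dV=\mu$.

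Let $U$ be an open subset of $\mathbb R^d$ contained in the convex hull of $z(\mathbb R^k)$. Let $F$ be real analytic on $U$, with differential $F'$ nowhere zero, and put $F=0$ outside $U$. We consider

$$f\{V\}=F\Big(\int z\,dV\Big).$$

The empirical distribution of $n$ independent observations from $V$ is written $S_n$. "Almost every" refers to Lebesgue measure on $U$.

The derivatives of $f$ toward the unit mass at $X$ are the following polynomials in $X$:

$$D_j(\mu,X)=\frac{d^j}{d\theta^j}F\big(\mu+\theta(z(X)-\mu)\big)\Big|_{\theta=0}.$$

We put

$$\Lambda_J(\mu,X)=\max\Big\{|X|^m,\ \max_{1\le j\le J}|D_j(\mu,X)|^{2/(2j-1)}\Big\},$$

$$\lambda(\mu)=\sup_J\ \liminf_{|X|\to\infty}\frac{\log\Lambda_J(\mu,X)}{\log|X|}.\tag{2}$$

Since $D_j$ has degree at most $jm$, we have $m\le\lambda(\mu)\le2m$.

For $V$ with moments $\mu\in U$, let $\sigma^2=\int D_1(\mu,X)^2dV$. When $0<\sigma<\infty$, put

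$$\Delta_n(V)=\sup_s\Big|P\big(\sqrt n\,[f\{S_n\}-f\{V\}]\le s\big)-\Phi(s/\sigma)\Big|,$$

where $\Phi$ is the standard Gaussian distribution function. We call $V$ *$\beta$-admissible* if $0<\sigma<\infty$ and $n^\beta\Delta_n(V)\to0$. The *critical exponent* is

$$p_\beta(\mu)=\sup\Big\{p:\ \int|X|^p dV<\infty\ \text{ for every $\beta$-admissible $V$ with moments }\mu\Big\}.$$

Our lower bounds will also hold with any other centering and any other limiting variance.

For a unit vector $\xi\in\mathbb R^k$, let $v(\xi)=\lim_{r\to\infty}r^{-m}z(r\xi)$. This is the direction in which the moments move when a small mass goes to infinity along $\xi$. The *order of contact* $\kappa(\mu)$ is the supremum over $\xi$ of the order of vanishing at $t=0$ of

$$F(\mu+t\,v(\xi))-F(\mu).\tag{3}$$

The point $\mu$ is *ruled* if, for some $\xi$, the function (3) vanishes for all small $t$. By analyticity and the compactness of the sphere, this is equivalent to $\kappa(\mu)=\infty$.

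The letters $c,C$ denote positive constants which may change from line to line.

## §. 1. Preliminary lemma

**1.1.** We shall need to pass from the values of a polynomial at averages of points to its value at one of the points. Given $\zeta_1,\dots,\zeta_M\in\mathbb R^d$ and a set $I$ of indices, write $\bar\zeta_I$ for the average of the $\zeta_i$, $i\in I$. The proof combines two familiar devices, mixed differences and Auerbach's choice of maximal volume.

**1.2. Lemma.** *Let $M\ge R_0+(d+1)J(J+1)/2$. Among any $M$ points of $\mathbb R^d$ there is one, $\zeta^*$, such that*

$$|G(\zeta^*)|\le C\max_{|I|=R}|G(\bar\zeta_I)|$$

*for every polynomial $G$ of degree at most $J$ and every $R$ with $\max(J,1)\le R\le R_0$. The constant depends only on $d,J,R_0$.*

***Proof.*** We use induction on $J$, the case $J=0$ being trivial.

Choose among the points the vertices of a simplex of maximal volume in their affine hull. By Cramer's rule, every point has barycentric coordinates in $[-1,1]$. Remove these vertices and repeat, until $J$ simplices have been removed. Call the remaining family $\Omega$, and take for $\zeta^*$ the point which the induction hypothesis gives for $\Omega$.

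Let $h$ be a difference of two points of the convex hull of $\Omega$. For each of the $J$ simplices, $h$ is a combination of at most $d$ of its edges, with coefficients in $[-2,2]$.

Let $\gamma$ be the maximum in the statement. Let $G_J$ be the homogeneous part of degree $J$ of $G$, and $\widehat G$ its symmetric multilinear form. Take one edge $e_s$ from each simplex, and fix $R-J$ members of $\Omega$. Adding one endpoint of each edge gives $2^J$ sets $I$. The alternating sum of the values $G(\bar\zeta_I)$ equals $J!\,R^{-J}\widehat G(e_1,\dots,e_J)$. Hence $|\widehat G(e_1,\dots,e_J)|\le C\gamma$, and multilinearity gives $|G_J(h)|\le C\gamma$.

The polynomial $G(y)-G_J(y-\zeta^*)$ therefore has degree at most $J-1$ and is bounded by $C\gamma$ at the averages of $R$ members of $\Omega$. Its value at $\zeta^*$ is $G(\zeta^*)$, so the induction hypothesis finishes the proof. ∎

## §. 2. A formula concerning repeated trials

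**2.1.** Let $A$ be a set with $V(A)=\alpha>0$, and let $V_A$ be $V$ conditioned on $A$. Let $P$ be the law of $N$ independent observations from $V$. Let $Q$ be the law obtained when $R$ of them are drawn from $V_A$ instead. The usual second moment computation compares the two.

**2.2. Lemma.** *For every event $E$ which is symmetric in the observations,*

$$Q(E)^2\le\Big(1+\frac{R}{N\alpha}\Big)^{R}P(E).$$

***Proof.*** For $|I|=R$ put $\varphi_I=\alpha^{-R}\prod_{i\in I}1_A(X_i)$, and let $\varphi$ be the average of the $\varphi_I$. By symmetry, $Q(E)=\int_E\varphi\,dP$. Also

$$\int\varphi_I\varphi_{I'}\,dP=\alpha^{-|I\cap I'|}\le\sum_{H\subset I\cap I'}\alpha^{-|H|}.$$

The proportion of sets $I'$ containing a given $H$ is at most $(R/N)^{|H|}$. Hence $\int\varphi^2dP\le(1+R/(N\alpha))^R$, and Schwarz's inequality gives the result. ∎

## §. 3. Case of arithmetic distributions

**3.1.** We construct admissible distributions by adding distant atoms one at a time.

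Fix $\mu\in U$. Since $\mu$ is interior to the convex hull of $z(\mathbb R^k)$, there is a distribution $W$ with moments $\mu$ and finite support $\Xi$ such that $z(\Xi)$ spans $\mathbb R^d$ affinely. For any such $W$ and for $y$ near $\mu$, there is a distribution $W_y$ on $\Xi$ with moments $y$, depending affinely on $y$, with $W_\mu=W$.

For $X\notin\Xi$ and small $\alpha>0$, put

$$w=\frac{z(X)-\mu}{1-\alpha},\qquad V=(1-\alpha)\,W_{\mu-\alpha w}+\alpha\,\delta_X .\tag{4}$$

This distribution again has moments $\mu$.

**3.2. Lemma.** *Let $J\ge1$ and $L\ge1$, and suppose that*

$$|D_j(\mu,X)|\le L^{j-1/2}\quad(1\le j\le J),\qquad|z(X)-\mu|^{J+1}\le L^{J+1/2}.\tag{5}$$

*There are $c,C$, depending only on $F,W,J$, such that for $\alpha L\le c$ and all $n$ the distribution (4) satisfies*

$$\Delta_n(V)\le C\,\frac{\log(n+1)}{\sqrt n}+C\,\alpha L\min\big(1,\sqrt{L/n}\big).$$

***Proof.*** We may suppose $n$ large. Note that $|w|\le2L$. Let $\ell$ be the number of observations equal to $X$, and put $u=\ell/n-\alpha$. Then $Eu=0$ and $Eu^2=\alpha(1-\alpha)/n$.

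Given $\ell$, the empirical moments are $\mu+uw+\varepsilon$, where $n\varepsilon$ is a sum of $n-\ell$ independent, centered, uniformly bounded vectors. Their covariance matrix $\Sigma$ is uniformly positive definite if $c$ is small. Put

$$a(u)=\sqrt n\,[F(\mu+uw)-F(\mu)],\qquad b=a'(0),$$

$$\tau(u)^2=(1-\alpha-u)\,F'(\mu+uw)\,\Sigma\,F'(\mu+uw)^{T}.$$

Fix a small $c_1$, and take $c\le c_1$. For $L|u|\le c_1$, the function $\tau$ stays between two positive constants, with $|\tau'|\le CL$ and $|\tau''|\le CL^2$. In the same range, Taylor's formula and (5) give

$$|b|\le C\sqrt{nL},\qquad|a(u)-bu|\le C\sqrt n\sum_{j=2}^{J+1}L^{j-1/2}|u|^j\le C\sqrt n\,L^{3/2}u^2.\tag{6}$$

Decomposing the variance according to whether an observation equals $X$ gives

$$\sigma^2=\tau(0)^2+b^2Eu^2=\tau(0)^2+O(\alpha L).\tag{7}$$

Fix $s$ and write $g(a,\tau)=\Phi((s-a)/\tau)$. In the range of $\tau$ considered, the derivatives of $g$ up to order three are bounded uniformly in $s$ and $a$. Let $\Pi(u)$ be the conditional probability, given $\ell$, that $\sqrt n\,[f\{S_n\}-F(\mu)]\le s$.

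By Hoeffding's inequality, $|\varepsilon|^2\le C\log(n+1)/n$ outside an event of conditional probability $1/n$. We expand $F$ to the first order in $\varepsilon$ and apply the Berry–Esseen theorem to the linear term. This gives

$$\Pi(u)=g(a(u),\tau(u))+O\big(n^{-1/2}\log(n+1)\big)\qquad(L|u|\le c_1).\tag{8}$$

Suppose first that $n\le L$. Then $\ell=0$ except with probability at most $\alpha L$. For $u=-\alpha$, (6) and (7) give $|a(u)|+|\tau(u)-\sigma|\le C\alpha L$. The assertion follows from (8).

Suppose now that $n>L$, so that $L^2\le\sqrt n\,L^{3/2}$. Put $\gamma=\partial_\tau g(0,\tau(0))\,\tau'(0)$, which is $O(L)$. From (6), (8) and the bounds on $\tau'$ and $\tau''$,

$$\Pi(u)=g(bu,\tau(0))+\gamma u+O\big(\sqrt n\,L^{3/2}u^2\big)+O\big(n^{-1/2}\log(n+1)\big).$$

This also holds for $L|u|>c_1$, since then $1+|\gamma u|\le CL^2u^2$. On taking expectations, the term $\gamma u$ disappears and the next term gives $O(\alpha L^{3/2}/\sqrt n)$.

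Finally, $bu$ is a sum of $n$ independent centered variables whose third absolute moments add up to at most $\alpha|b|^3/n^2\le C\alpha L^{3/2}/\sqrt n$. We replace them one at a time by Gaussian variables, following Lindeberg, and use (7):

$$E\,g(bu,\tau(0))=\Phi(s/\sigma)+O\big(\alpha L^{3/2}/\sqrt n\big).\qquad∎$$

**3.3. Theorem.** *Let $\mu\in U$, $0\le\beta\le\frac12$ and $p>(1+\beta)\lambda(\mu)$. There is a discrete distribution $V$ with moments $\mu$ and $0<\sigma<\infty$ such that*

$$\int|X|^p\,dV=\infty,\qquad\Delta_n(V)=o(e_n),\quad\text{where }\ e_n=n^{-\beta}+n^{-1/2}\log^2(n+1).$$

*In particular, $p_\beta(\mu)\le(1+\beta)\lambda(\mu)$ for $\beta<\frac12$.*

***Proof.*** Choose $q>\lambda(\mu)$ with $(1+\beta)q<p$. Since $q>m$, we can choose $J$ with $m(J+1)<q(J+\frac12)$. By (2), there is a sequence of points $X\to\infty$ satisfying (5) with $L=|X|^q$. Take $\alpha=|X|^{-p}$, so that $\alpha L^{1+\beta}\to0$, and call the distribution (4) $V_X$.

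Along this sequence, $V_X\to W$ in the norm $\|\nu\|=\int(1+|z|+D_1^2)\,d|\nu|$. Hence $\Delta_n(V_X)\to\Delta_n(W)$ for each fixed $n$. Since $\min(1,\sqrt{L/n})\le(L/n)^\beta$, Lemma 3.2 gives

$$\Delta_n(V_X)/e_n\le C/\log(n+1)+C\alpha L^{1+\beta}.$$

It follows that $\Delta_n(W)=o(e_n)$, and that

$$\sup_n|\Delta_n(V_X)-\Delta_n(W)|/e_n\longrightarrow0\qquad(X\to\infty).$$

The distribution $V_X$ has all the properties required of $W$, so the operation can be repeated. Starting from $W^{(0)}=W$, we obtain $W^{(l)}$ from $W^{(l-1)}$ by adding a point $X_l$ so distant that:

- $\|W^{(l)}-W^{(l-1)}\|\le2^{-l}$;
- $|\Delta_n(W^{(l)})-\Delta_n(W^{(l-1)})|\le2^{-l}e_n$ for all $n$;
- every earlier atom keeps at least the fraction $1-2^{-l-1}$ of its mass.

The limit $V$ has moments $\mu$ and $\sigma<\infty$. Also $\sigma>0$, because $V\ge W/2$. Each $X_l$ has mass at least $\frac12|X_l|^{-p}$, so the moment of order $p$ is infinite. The sequence $\Delta_n(V)/e_n$ is a uniform limit of sequences tending to zero, and so tends to zero. ∎

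## §. 4. The derivatives of a function of the moments

**4.1.** We use three facts about globally subanalytic sets and maps, here called *definable*.[10] These are obtained from polynomials, and from analytic functions restricted to compact cubes, by means of inequalities, Boolean operations and quantifiers.

a) The boundary of a definable subset of $\mathbb R^d$ has measure zero.

b) A definable map on such a set is of class $C^1$ near almost every point of the set.

c) A definable family of nonempty sets has a definable selection.

**4.2. Regular points.** Call $\mu$ *regular* if, for every $q<\lambda(\mu)$, there are $J$, $r$ and a neighbourhood $B$ of $\mu$ such that

$$\Lambda_J(y,X)\ge|X|^q\qquad(y\in B,\ |X|\ge r).\tag{9}$$

The inequality remains true when $J$ is increased.

**Lemma.** *Almost every point of $U$ is regular.*

***Proof.*** Fix $J$, a rational $q$, and a closed cube in $U$ with rational vertices. The points $y$ of the cube for which $\Lambda_J(y,X)\ge|X|^q$ holds beyond some radius $r\ge1$ form a definable set. The infimum of these radii is a definable function of $y$. By a) and b), almost every point of the set has a neighbourhood on which this function is defined and bounded. It remains to take the union of countably many exceptional sets. ∎

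**4.3. Lemma.** *If $\kappa=\kappa(\mu)$ is finite, then*

$$\lambda(\mu)\ge\frac{2\kappa m}{2\kappa-1}.\tag{10}$$

*Suppose that $m\le2$, or that $F$ depends only on the moments of order exactly $m$. Then every point is regular and equality holds in (10), the right side being read as $m$ when $\kappa=\infty$.*

***Proof.*** Write $X=r\xi$ with $|\xi|=1$. As $r\to\infty$ and $y\to\mu$,

$$r^{-jm}D_j(y,X)\to F^{(j)}(\mu)[v(\xi),\dots,v(\xi)]$$

uniformly in $\xi$. If $\kappa$ is finite, compactness shows that the largest modulus of these limits, for $j\le\kappa$, is bounded away from zero. Since $2j/(2j-1)$ decreases with $j$, we get

$$\Lambda_\kappa(y,X)\ge c\,r^{2\kappa m/(2\kappa-1)}\tag{11}$$

for $y$ near $\mu$ and $r$ large. This proves (10).

In the two special cases, take a direction $\xi$ in which (3) has order $\kappa$. In the coordinates on which $F$ depends, $z(r\xi)-\mu=r^mv(\xi)+O(r^{m/2})$. Hence $D_j(\mu,r\xi)=O(r^{m(j-1/2)})$ for $j<\kappa$, while $D_j=O(r^{mj})$ for $j\ge\kappa$. This gives equality in (10). Regularity follows from (11) if $\kappa$ is finite, and from $\Lambda_J\ge|X|^m$ if it is not. ∎

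**4.4. The order of contact and the dimension.** For $m=1$, the next lemma is a form of the theorem on osculating lines cited in the introduction.[9] For general $m$ we need the bound $k$, although the level surfaces lie in a space of dimension $d$.

**Lemma.** *For almost every $\mu\in U$, either $\mu$ is ruled or $\kappa(\mu)\le k$.*

***Proof.*** Let $s$ be an integer. Suppose that the points at which (3) has order exactly $s$, for some $\xi$, form a set of positive measure. It is enough to show that $s\le k$.

By a), b) and c), there is an open set on which such a direction $\xi(y)$ can be chosen of class $C^1$. Put $w(y)=v(\xi(y))$, and let $A$ be the Jacobian matrix of $w$ at $y$. Since $w$ factors through the unit sphere of $\mathbb R^k$,

$$\operatorname{rank}A\le k-1 .$$

Taylor's formula with integral remainder gives

$$H(y,t):=F(y+t\,w(y))=F(y)+t^s\,h(y,t),$$

where $h$ is of class $C^1$ and $h(y,0)\ne0$. By the chain rule,

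$$\partial_yH=F'(y+tw)(I+tA),\qquad\partial_tH=F'(y+tw)\,w .$$

Thus $\partial_tH=\partial_yH\,(I+tA)^{-1}w$, that is,

$$s\,h(y,0)\,t^{s-1}=\sum_{i=0}^{s-1}(-t)^i\,F'(y)A^iw+O(t^s).$$

Therefore $F'(y)A^iw$ vanishes for $i<s-1$ and does not vanish for $i=s-1$.

It follows that $w,Aw,\dots,A^{s-1}w$ are linearly independent. Indeed, if $A^iw$ were the last term present in a linear relation, applying $F'(y)A^{s-1-i}$ would give a contradiction. The last $s-1$ of these vectors lie in the range of $A$. Hence $s-1\le k-1$. ∎

## §. 5. The general theorem

**5.1. Theorem.** *Let $F$ be real analytic on $U$, with nonvanishing differential. The following hold for almost every $\mu\in U$.*

**1°** *We have $p_0(\mu)=\lambda(\mu)$. If $\lambda(\mu)>m$, then*

$$p_\beta(\mu)=(1+\beta)\,\lambda(\mu)\qquad(0\le\beta<\tfrac12).$$

**2°** *If $\mu$ is not ruled, then $\lambda(\mu)\ge2km/(2k-1)$. In that case (1) holds for every $V$ with moments $\mu$ such that $\sqrt n\,[f\{S_n\}-K_n]$ has a Gaussian limit for some constants $K_n$.*

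*The bound in* 2° *cannot be raised:*

**3°** *For every $k$ and $m$ there is such a function $F$, without ruled points, for which*

$$p_\beta(\mu)=(1+\beta)\,\frac{2km}{2k-1}\qquad(0\le\beta<\tfrac12)$$

*at every point of its domain.*

**5.2.** ***Proof***

**5.2.1.** We shall establish two propositions. In both, $V$ has moments $\mu\in U$ and the $K_n$ are arbitrary constants.

*First proposition. Let $\mu$ be regular, $\lambda(\mu)>m$ and $\beta\ge0$. Suppose that for every $\eta>0$*

$$P\big(|f\{S_n\}-K_n|>n^{-1/2+\eta}\big)=o(n^{-\beta}).\tag{12}$$

*Then $\int|X|^pdV<\infty$ for $0<p<(1+\beta)\lambda(\mu)$.*

*Second proposition. If $\kappa=\kappa(\mu)$ is finite and $\sqrt n\,[f\{S_n\}-K_n]$ has a Gaussian limit, then $P(|X|>t)=o(t^{-2\kappa m/(2\kappa-1)})$.*

A $\beta$-admissible distribution satisfies (12), and $p_0\ge m$ by definition. The first proposition and Theorem 3.3 therefore prove 1° at every regular point, hence almost everywhere. Part 2° follows from Lemmas 4.3 and 4.4 and the second proposition. The function in 3° is given in 5.4.1.

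**5.2.2.** ***Proof of the first proposition***

Suppose that the moment of order $p$ is infinite. Choose $m<q'<q<\lambda(\mu)$ with $p<(1+\beta)q'$. Then choose $\eta\in(0,\frac12)$ with $(1+2\eta)q'<q$.

There is a sequence $t\to\infty$ along which the shell $A=\{t<|X|\le2t\}$ has probability $\alpha\ge t^{-(1+\beta)q'}$. Otherwise, summing over dyadic shells would make the moment finite. Put $n=\lceil t^{q'}\rceil$. Then

$$n\alpha\ge n^{-\beta},\qquad|z(X)|/n\le Cn^{-\delta}\quad(X\in A),$$

where $\delta$ is any fixed number with $0<\delta\le1-m/q'$. Take $J$ so large that (9) holds and $J\delta\ge\frac12$. Take $M$ as in Lemma 1.2, with $R_0=2J$.

*Reduction.* We shall find, for large $t$, points $y\in B$ and $X\in A$ such that

$$\Big|\sum_{j=1}^J\frac{D_j(y,X)}{j!}\,\theta_R^{\,j}\Big|\le Cn^{-1/2+\eta}\qquad(J\le R\le2J),\tag{13}$$

where the $J+1$ numbers $n\theta_R$ tend to distinct finite limits. Lagrange interpolation then gives $|D_j(y,X)|\le Cn^{j-1/2+\eta}$. Hence $\Lambda_J(y,X)\le Cn^{1+2\eta}=o(t^q)$, which contradicts (9).

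*Effect of observations from the shell.* Let $Y$ be the mean of $z$ over $n'$ observations from $V$, where $n\le n'\le2Jn$. Let $Z$ be its mean over $R$ further observations from $V_A$. Suppose that $R$ is fixed, and that $\beta=0$ or $R=1$. Then, with probability tending to one,

$$\Big|F\Big(Y+\frac R{n'+R}(Z-Y)\Big)-F(Y)\Big|\le3n^{-1/2+\eta}.\tag{14}$$

To see this, put $N=n'+R$. The factor in Lemma 2.2 is $O(n^\beta)$. By (12), the first value of $F$ is therefore within $n^{-1/2+\eta}$ of $K_N$, with probability tending to one. Now complete the same $n'$ observations by $R$ observations from $V$ instead. This moves $Y$ by $O_P(1/n)$, and $Y\to\mu$ in probability. So (12) places $F(Y)$ within $2n^{-1/2+\eta}$ of $K_N$, with probability tending to one. This proves (14).

*The case $\beta=0$.* Let $y$ be the mean of $z$ over $n$ observations from $V$. Let $\zeta_1,\dots,\zeta_M$ be the values of $z$ at $M$ further observations from $V_A$. Put $\theta_R=R/(n+R)$.

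For large $t$ there is an outcome for which $y$ is as close to $\mu$ as we please, and (14) holds with $Y=y$ and $Z=\bar\zeta_I$ for all $I$ with $J\le|I|\le2J$. Let $T$ be the Taylor polynomial of degree $J$ of $h\mapsto F(y+h)-F(y)$, and put

$$G_R(\zeta)=T\big(\theta_R(\zeta-y)\big).$$

The Taylor remainder at the points in question is $O(n^{-\delta(J+1)})$. Hence $|G_R(\bar\zeta_I)|\le Cn^{-1/2+\eta}$ for $|I|=R$. Lemma 1.2 gives a single point $\zeta^*=z(X)$, with $X\in A$, at which all the $G_R$ satisfy such a bound. This is (13), and $n\theta_R\to R$.

*The case $\beta>0$.* Only one observation from the shell is now allowed, so we apply Lemma 1.2 to the other observations.

By the case just settled, $z(X)$ has a finite moment of some order $a\in(1,2)$. By the Marcinkiewicz–Zygmund law of large numbers, its mean over $n$ observations is $\mu+o_P(n^{1/a-1})$. We may suppose that $\delta$ was chosen at most $1-1/a$.

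Let $\zeta_1,\dots,\zeta_M$ be the means of $z$ over $M$ independent groups of $n$ observations from $V$. Let $X$ be one further observation from $V_A$, and put $\theta_R=1/(Rn+1)$. For large $t$ there is an outcome for which all $|\zeta_i-\mu|\le n^{-\delta}$ and, by (14),

$$\big|F\big(y+\theta_R(z(X)-y)\big)-F(y)\big|\le Cn^{-1/2+\eta}\tag{15}$$

whenever $y=\bar\zeta_I$ with $|I|=R$ and $J\le R\le2J$.

For $y$ in the convex hull of the $\zeta_i$, both arguments of $F$ lie within $Cn^{-\delta}$ of $\mu$. We may therefore replace $F$ by its Taylor polynomial of degree $J$ at $\mu$, and conversely, with an error $O(n^{-1/2})$. After this replacement, the difference in (15) is a polynomial in $y$ of degree at most $J$. Lemma 1.2 shows that (15) holds at a single point $y=\zeta^*$ for all $R$. Taylor's formula at this point gives (13), and $n\theta_R\to1/R$. ∎

**5.2.3.** ***Proof of the second proposition***

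Put $p=2\kappa m/(2\kappa-1)$. Suppose that $P(|X|>t)\ge ct^{-p}$ along a sequence $t\to\infty$.

For each unit vector $\xi$ there are $j\le\kappa$ and a ball $\Gamma$ centered at $v(\xi)$ with the following property. For $y$ near $\mu$ and $h_1,\dots,h_j\in\Gamma$, the number $F^{(j)}(y)[h_1,\dots,h_j]$ keeps one sign and stays away from zero. Choose a cap around $\xi$ which $v$ maps into the concentric ball of half the radius.

Finitely many such caps cover the sphere. For one of them, and along a subsequence, the set $A$ of points with $|X|>t$ and direction in the cap has probability $\alpha\ge ct^{-p}$. Put $n=\lceil1/\alpha\rceil$. Then $n\to\infty$ and $t^m/n\ge cn^{-1/(2\kappa)}$.

Fix an integer $r$. Take $n$ observations from $V$ and single out $j$ disjoint groups of $r$ of them. For each group, draw $r$ substitutes $X'$ from $V_A$. Substituting the $i$-th group moves the empirical moments by $s_ih_i$, where

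$$s_i=\frac1n\sum|X'|^m\ge\frac{r\,t^m}n,$$

and $h_i\in\Gamma$ with probability tending to one. Moreover, $Es_i\le r\int_A|X|^mdV\to0$.

Consider the $2^j$ samples obtained by substituting some of the groups. With probability tending to one, their moments are all near $\mu$. The alternating sum of the values of $f$ is then $s_1\cdots s_j$ times an average of $F^{(j)}(y)[h_1,\dots,h_j]$. Its modulus is at least $c\,r\,n^{-1/2}$, with $c$ independent of $r$.

One of the samples therefore satisfies $\sqrt n\,|f-K_n|\ge c'r$ with probability at least $2^{-j}-o(1)$. By Lemma 2.2,

$$\limsup_n P\big(\sqrt n\,|f\{S_n\}-K_n|\ge c'r\big)\ge4^{-j}(1+jr)^{-jr}.$$

A Gaussian limit bounds the left side by $2e^{-c''r^2}$. This is impossible for large $r$. ∎

**5.3.** ***Remarks on the scope of the theorem***

1. Suppose that $m\le2$, or that $F$ depends only on the moments of order $m$. By Lemmas 4.3 and 4.4, $p_0(\mu)$ belongs almost everywhere to the finite set
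$$\Big\{2m,\ \frac{4m}3,\ \frac{6m}5,\ \dots,\ \frac{2km}{2k-1},\ m\Big\}.$$
The value $m$ is taken exactly at the ruled points.

2. Neither exception in 2° can be dropped. Take $k=2$ and $m=1$. For the ratio of the two means, every point is ruled and $p_0=1$. For $F=y_1+y_2^{\,j}$ with $j\ge3$, the points of the line $y_2=0$ are not ruled, but there $p_0=2j/(2j-1)<4/3$.

3. At a regular point with $\lambda>m$, an error $O(n^{-1/2})$ forces all moments of order less than $\frac32\lambda$. Theorem 3.3 shows that this exponent is exact for the slightly larger error $o(n^{-1/2}\log^2n)$. I have not removed the logarithm. When $\lambda=m$ and $0<\beta<\frac12$, the arguments give only $m\le p_\beta\le(1+\beta)m$.

**5.4.** ***Case of an extremal function and of the correlation coefficient***

**5.4.1.** Let $y_i=\int x_i^m\,dV$. Let $U$ be the part of the interior of the convex hull of $z(\mathbb R^k)$ where all the $y_i$ are positive. Put

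$$F=\sum_{i=1}^kc_i\log y_i,\qquad c_i=\Big[3^i\prod_{l\ne i}(3^i-3^l)\Big]^{-1}.$$

With $u_i=\xi_i^m/y_i$, the $j$-th derivative of (3) at $t=0$ is

$$(-1)^{j-1}(j-1)!\sum_ic_iu_i^{\,j}.$$

Choose $\xi$ so that $u_i$ is proportional to $3^i$. The sum is then proportional to the divided difference of $t^{j-1}$ at the nodes $3,\dots,3^k$, which vanishes for $j<k$. Thus $\kappa\ge k$.

Suppose that the sums vanished for $j=1,\dots,k$ in some direction. Group together the equal nonzero values of the $u_i$. Vandermonde's determinant then shows that some nonempty subfamily of the $c_i$ has sum zero. This is impossible, because

$$\Big|\frac{c_i}{c_{i+1}}\Big|=\frac{3^k(1-3^{-i})}{3^{k-i}-1}>2\qquad(1\le i<k).$$

Hence $\kappa=k$ everywhere. By Lemma 4.3, every point is regular and $\lambda=2km/(2k-1)$. Since 1° holds at every regular point, this proves 3°. ∎

For this function and $k\ge2$, every tail allowed by (1) occurs, up to a constant factor, with a Gaussian limit. Let $\varrho\ge0$ be any random variable whose tail satisfies (1), and let $\xi$ be the direction just chosen. Mix the law of $\varrho\,\xi$, with a small weight, with a distribution $W_y$ from 3.1, choosing $y$ so that the moments are $\mu$.

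In the coordinates on which $F$ depends, the empirical moments are then $\mu+s_nv(\xi)+b_n$. Here $b_n$ is a centered mean of bounded vectors. The scalar $s_n$ is a centered mean of variables with tail $o(t^{-2k/(2k-1)})$, so $s_n=o_P(n^{-1/(2k)})$ by the weak law of Marcinkiewicz. Therefore

$$f\{S_n\}-f\{V\}=F'(\mu)b_n+O_P\big(|s_n|^k+|s_n||b_n|+|b_n|^2\big)=F'(\mu)b_n+o_P(n^{-1/2}),$$

and $V$ is $0$-admissible.

**5.4.2.** Let $k=m=2$, and let $f$ be the correlation coefficient, with value $\rho$ at $\mu$. Let $a$ and $b$ be the components of $\xi$ divided by the corresponding standard deviations. Then

$$F(\mu+tv(\xi))^2-\rho^2=\frac{t\rho\,[2ab-\rho(a^2+b^2)]+t^2(1-\rho^2)a^2b^2}{(1+ta^2)(1+tb^2)}.$$

Let $0<|\rho|<1$. The bracket vanishes on two lines, which Pinelis and Molzon[4] identified as the case of zero asymptotic variance. On these lines $ab\ne0$, so $\kappa=2$. The correlation coefficient is thus extremal in the plane, and

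$$p_\beta=\tfrac83(1+\beta)\qquad(0\le\beta<\tfrac12).$$

This exponent goes from $8/3$ to $4$, while the sufficient exponent $4(1+\beta)$ recalled at the outset goes from $4$ to $6$. For $\rho=0$ the point is ruled, and $p_0=2$.

---

[1] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, thesis, University of Istanbul; posted on arXiv in July 2021. See § 5.5.

[2] R. von Mises, Les lois de probabilité pour les fonctions statistiques, *Ann. Inst. H. Poincaré* 6 (1936), 185–212.

[3] H. Cramér, *Mathematical Methods of Statistics*, Princeton, 1946, Chapter 28.

[4] I. Pinelis and R. Molzon, Optimal-order bounds on the rate of convergence to normality in the multivariate delta method, *Electron. J. Stat.* 10 (2016); arXiv:0906.0177.

[5] D. M. Chibisov, An asymptotic expansion for the distribution of a statistic admitting a stochastic expansion I, *Theory Probab. Appl.* 25 (1980). R. N. Bhattacharya and J. K. Ghosh, On moment conditions for valid formal Edgeworth expansions, *J. Multivariate Anal.* 27 (1988).

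[6] E. Giné and J. Zinn, Marcinkiewicz type laws of large numbers and convergence of moments for U-statistics, in *Probability in Banach Spaces 8*, Birkhäuser, 1992. V. S. Koroljuk and Yu. V. Borovskich, *Theory of U-Statistics*, Kluwer, 1994.

[7] I. A. Ibragimov, On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables, *Theory Probab. Appl.* 11 (1966).

[8] E. Giné, F. Götze and D. M. Mason, When is the Student t-statistic asymptotically standard normal?, *Ann. Probab.* 25 (1997). P. Hall and Q. Wang, Exact convergence rate and leading term in central limit theorem for Student's t statistic, *Ann. Probab.* 32 (2004).

[9] J. M. Landsberg, Is a linear space contained in a submanifold? On the number of derivatives needed to tell, *J. reine angew. Math.* 508 (1999).

[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), Section 4 (cell decomposition and definable choice), applied to the structure $\mathbb R_{\mathrm{an}}$.
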